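\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\E{{\mathcal E}}
\def\e{{\mathbf e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Products of diffusion polynomials on non-compact data spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Function approximation on a data space requires one to multiply diffusion polynomials. Mhaskar's product assumption asks that the product of two eigenfunctions of frequency less than $n$ agree, up to a rapidly decreasing error, with the ground state times a diffusion polynomial of degree $O(n)$. It holds on closed manifolds and for the Hermite functions. We determine when it holds for $-\Delta+V$, where $V$ is any positive definite homogeneous polynomial on $\RR^q$: it is necessary and sufficient that the Agmon distance from the origin be differentiable. For $V=x_1^4+Kx_1^2x_2^2+x_2^4$, this means exactly $-1/4\le K\le 50/7$. When the condition fails, degree $N$ suffices if and only if $N/(n\log n)\to\infty$. The same condition decides whether the smoothness classes defined with and without the ground state as a weight coincide. When they do not, the degree of approximation loses exactly a power of the logarithm.
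\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods of machine learning expand the target function in the eigenfunctions $\phi_k$ of a diffusion operator. Finite sums of these, called diffusion polynomials, behave in most respects like trigonometric polynomials. Multiplication is an exception, since the product of two such sums usually has an infinite expansion.

In \cite{Mh20}, Mhaskar builds a theory of local approximation by kernel based networks on \emph{data spaces}, which need not be compact. Let $\Pi_n$ be the span of the $\phi_k$ with frequency $\lambda_k<n$. Multiplication is handled there by the \emph{product assumption}: for some constant $A$,
\begin{equation}\label{informal}
\phi_j\phi_k=R\,\phi_0+O(n^{-\infty}),\qquad \lambda_j,\lambda_k<n,\quad R=R_{j,k,n}\in\Pi_{An}.
\end{equation}
He remarks that he has neither a counterexample nor a general proof. The assumption is used to deduce smoothness from the degree of approximation. It yields membership in a class defined with the weight $\phi_0$, whereas the direct theorem starts from the unweighted class \cite[Theorems 4.3 and 6.1]{Mh20}.

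On a closed manifold, $\phi_0$ is constant and \eqref{informal} is well understood. It is exact on homogeneous spaces \cite{GP}. For smooth metrics, it follows from the estimates of Wyman \cite{Wy}, which sharpen those of Lu, Sogge, and Steinerberger \cite{LSS}. For analytic metrics, Charron and Pagano \cite{CP} show that the error is exponentially small, and Greilhuber and Speciel \cite{GS} have recently characterized analyticity by a decay of this kind. Thus, on closed manifolds, the smoothness of the coefficients is enough.

The factor $\phi_0$ makes the non-compact problem different. The non-compact example in \cite{Mh20} is the Hermite system, where \eqref{informal} is an identity between polynomials. We ask what happens when the potential $|x|^2$ is replaced by another positive definite form. We have found no earlier result on \eqref{informal} for a form of degree greater than $2$, even for $x^4$ on the line. Our answers are as follows.
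\begin{itemize}
\item The product assumption holds if and only if the Agmon distance from the origin is differentiable. It holds for all convex forms. It fails on a non-empty open set of forms as soon as the dimension is at least $2$ and the degree at least $4$, although all the eigenfunctions are entire.
\item The same condition is equivalent to the equality of the weighted and unweighted smoothness classes, and to the absence of complex zeros of $\phi_0$ within boundedly many wavelengths of $\RR^q$ near infinity.
\item When the condition fails, we find the exact order of the loss, both in \eqref{informal} and in the Jackson theorem. It is logarithmic in each case.
\item For a family that includes the coupled quartic oscillator, we compute the threshold explicitly.
\end{itemize}

Several ideas are borrowed. The asymptotic relation between $-\log\phi_0$ and the Agmon distance is due to Agmon \cite{Ag} and to Carmona and Simon \cite{CS}; we need it with a logarithmic remainder. Estimates of the type in Lemma~\ref{lem:bern} were obtained for $V=|x|^{2m}$ by Martin \cite{Ma}, also through the heat semigroup. Our kernels are products of sinc functions, as in Ingham's work \cite{In}. The viewpoint of Section~\ref{sec:weighted}, in particular that weighted polynomials may be forced to be small on a part of the domain, comes from approximation with varying weights \cite{To}. The link between corners and complex zeros is familiar from the Yang--Lee theory \cite{YL}.

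Section~\ref{sec:examples} gives examples, Section~\ref{sec:setup} the definitions, and Section~\ref{sec:main} the theorems. The tools are developed in Sections~\ref{sec:prep}--\ref{sec:weighted}, and the theorems are proved in Section~\ref{sec:proofs}. Appendix~\ref{sec:agmon} supplies the facts about distance functions.

\section{Motivating examples}\label{sec:examples}

\begin{example}[Hermite functions]\label{ex:hermite}
A positive definite quadratic form can be rotated to $\sum_i\alpha_i^2x_i^2$, $\alpha_i>0$. Then $\phi_0$ is a Gaussian, and $\Pi_n$ is spanned by the functions $x^{\mathbf k}\phi_0(x)$ with $2\sum_i\alpha_ik_i<n^2$. Hence \eqref{informal} holds without error, with $A=\sqrt2$. For $V=|x|^2$, the equality of the two smoothness classes is recalled in \cite[Remark 6.1]{Mh20}.
\end{example}

\begin{example}[Data with unbounded support]
The functions $p_k=\phi_k/\phi_0$ are the eigenfunctions of the Langevin diffusion with invariant density $\phi_0^2$. Since
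\[
\|\phi_j\phi_k-R\phi_0\|_1=\int|p_jp_k-R/\phi_0|\,\phi_0^2\,dx,
\]
\eqref{informal} asks whether a product of two spectral features of this law is, in the mean, a combination of features of comparable frequency.
\end{example}

\begin{example}[Coupled quartic oscillator]\label{ex:quartic}
For $K>-2$, let
\[
V_K=x_1^4+Kx_1^2x_2^2+x_2^4=\frac{K+6}{8}\,r^4\Bigl(1-\frac{K-2}{K+6}\cos4\theta\Bigr).
\]
Suppose that travel costs $\sqrt{V_K}$ per unit length. For large $K$, the cheapest route from the origin to a point on a diagonal runs near one of the two axes. The tie between the two routes produces a corner in the cost. We will see that this corner is the obstruction to \eqref{informal}.
\end{example}

\section{The set-up and definitions}\label{sec:setup}

\subsection{Data spaces}
Let $q,m\ge1$ be integers. A \textbf{potential} is a real homogeneous polynomial $V$ of degree $2m$ on $\RR^q$ with $V(x)>0$ for $x\ne0$. The operator $L=-\Delta+V$ has eigenvalues $0<\omega_0<\omega_1\le\cdots$ and a real orthonormal eigenbasis $\{\phi_k\}$ with $\phi_0>0$. We put
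\[
\lambda_k=\sqrt{\omega_k-\omega_0},\qquad \Pi_n=\operatorname{span}\{\phi_k:\lambda_k<n\},\qquad \Pi_\infty=\bigcup_n\Pi_n .
\]
The orthogonal projection onto $\Pi_n$ is $S_n$, and $\|\cdot\|_p$ is the norm of $L^p(\RR^q)$, $1\le p\le\infty$. A function of $n$ is \textbf{fast decreasing} if it is $O(n^{-S})$ for every $S$.

With the Euclidean metric and Lebesgue measure, the requirements of \cite[Section 3.1]{Mh20} for a \textbf{data space} reduce to three. First, $\Pi_\infty$ is a dense subspace of $C_0(\RR^q)$ consisting of integrable functions. Second, $\sum_ke^{-\lambda_k^2t}\phi_k(x)\phi_k(y)$ has a Gaussian upper bound for $0<t\le1$. Third, there are compact sets $\mathbb K_n$ of polynomially growing diameter, outside of which the supremum and the integral of $(\sum_{\lambda_k<n}\phi_k^2)^{1/2}$ are fast decreasing.

\begin{definition}
Let
\[
\E(n,N)=\max_{\lambda_j,\lambda_k<n}\ \min_{R\in\Pi_N}\ \max_{p=1,\infty}\|\phi_j\phi_k-R\phi_0\|_p .
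\]
The \textbf{product assumption} \cite[Definition 3.3]{Mh20} holds if $\E(n,An)$ is fast decreasing for some $A\ge1$.
\end{definition}

\subsection{Smoothness classes}
For $w=1$ or $w=\phi_0$, and $\gamma>0$, we follow \cite{Mh20} and write
\[
E_n(w;p,f)=\min_{P\in\Pi_n}\|f-Pw\|_p,\qquad \|f\|_{W_{\gamma,p,w}}=\|f\|_p+\sup_{n>0}n^\gamma E_n(w;p,f).
\]
The functions of finite norm form the Banach space $W_{\gamma,p,w}$. The weight is dropped from the notation when $w=1$.

\subsection{The Agmon distance}
\begin{definition}
Let $d(x,y)=\inf\int\sqrt{V(\Gamma)}\,|\Gamma'|$, taken over Lipschitz curves $\Gamma$ joining $x$ and $y$, and let $\psi(x)=d(0,x)$. We call $V$ \textbf{regular} if $\psi$ is differentiable on $\RR^q$, and \textbf{singular} otherwise.
\end{definition}

\noindent\textbf{Constants and scales.} The letters $c,c_1,\dots$ stand for positive numbers that may change at each occurrence. They may depend on $V$ and on fixed parameters such as $B,\gamma,p$, but never on $n$, $N$, or the functions being estimated. We write $X\sim Y$ for $cY\le X\le c_1Y$. The parameters $n,N\ge2$ are real, and
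\[
a_n=n^{1/m},\qquad \Lambda_n=na_n=a_n^{m+1},\qquad M_n=n/a_n=a_n^{m-1}.
\]
Thus $1\le M_n\le n\le\Lambda_n\le n^2$. On $\CC^q$, the product $z\cdot w$ is bilinear, $z^2=z\cdot z$, and $|z|$ is the Hermitian norm. For entire $F$, we set
\[
\Sigma_n=\{z\in\CC^q:|\Im z|\le a_n\},\qquad \|F\|_{[n]}=\sup_{z\in\Sigma_n}|F(z)|e^{n|\Re z|}.
\]

\section{Main results}\label{sec:main}

The first theorem is the characterization.

\begin{theorem}\label{th:main}
For every potential $V$, the system $\{\lambda_k,\phi_k\}$ defines a data space, and each $\phi_k$ is entire. The following are equivalent.
\begin{itemize}
\item[\rm(a)] The product assumption holds.
\item[\rm(b)] $V$ is regular.
\item[\rm(c)] $W_{\gamma,p,\phi_0}=W_{\gamma,p}$ for all $\gamma>0$ and $1\le p\le\infty$.
\item[\rm(d)] $W_{\gamma,p,\phi_0}=W_{\gamma,p}$ for one such pair $\gamma,p$.
\item[\rm(e)] $(1+|\Re z|)^m|\Im z|\to\infty$ along every sequence of complex zeros of $\phi_0$ that tends to infinity.
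\end{itemize}
\end{theorem}

The next theorem gives rates, and shows that Example~\ref{ex:hermite} is the only exact case.

\begin{theorem}\label{th:rates}
{\rm(a)} If $V$ is regular, there is an $A$ such that $\E(n,An)\le c\exp(-c_1n^{1/5})$.

\noindent{\rm(b)} If $V$ is singular, then for all large $n$ and $n\le N\le n^2$,
\begin{equation}\label{twosided}
n^{-c}e^{-c_1N/n}\le\E(n,N)\le n^{c}e^{-c_2N/n}.
\end{equation}
The lower bound holds also if the error is measured in any single $L^p$ norm. In particular, $\E(n,N(n))$ is fast decreasing if and only if $N(n)/(n\log n)\to\infty$.

\noindent{\rm(c)} If $V$ is singular, $\gamma>0$, and $1\le p\le\infty$, then for all large $N$,
\begin{equation}\label{jackson}
\sup\bigl\{E_N(\phi_0;p,f):\|f\|_{W_{\gamma,p}}\le1\bigr\}\sim\Bigl(\frac{\log N}{N}\Bigr)^\gamma .
\end{equation}

\noindent{\rm(d)} All the products $\phi_j\phi_k$ belong to $\phi_0\Pi_\infty$ if and only if $m=1$.
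\end{theorem}

Regularity can often be read off from the potential.

\begin{theorem}\label{th:which}
Let $\mu=m+1$.

\noindent{\rm(a)} Every convex potential is regular. This covers the cases $q=1$ and $m=1$.

\noindent{\rm(b)} If $q=2$, $\sqrt V=r^mw(\theta)$, and $4w''+\mu^2w\ge0$, then $V$ is regular.

\noindent{\rm(c)} Let $q=2$, let $\ell\in[2,2m]$ be even, and let $|\beta|<1$. Then $V=r^{2m}(1-\beta\cos\ell\theta)$ is regular if and only if
\begin{equation}\label{threshold}
|\beta|(2\ell^2-\mu^2)\le\mu^2 .
\end{equation}

\noindent{\rm(d)} If $q,m\ge2$, the singular potentials form a non-empty open set among the forms of degree $2m$.
\end{theorem}

Regularity is unchanged when $V$ is multiplied by a positive constant. In Example~\ref{ex:quartic}, \eqref{threshold} therefore reads $23|K-2|\le9(K+6)$, and we obtain the following.

\begin{cor}
For $K>-2$, the eigenfunctions of $-\Delta+x_1^4+Kx_1^2x_2^2+x_2^4$ satisfy the product assumption if and only if $-1/4\le K\le50/7$.
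\end{cor}

\begin{rem}
The failure is caused entirely by the factor $\phi_0$. For every potential, Lemmas~\ref{lem:bern} and~\ref{lem:approx} show that $\phi_j\phi_k$ is within $e^{-\Lambda_n}$ of $\Pi_{An}$. The obstruction also moves to infinity as $n$ grows. So, while a hypothesis of the local theorems in \cite{Mh20} fails for singular $V$, we do not claim that their conclusions fail. The exponent $1/5$ in Theorem~\ref{th:rates}(a) is not claimed to be optimal.
\end{rem}

\section{Preparatory results}\label{sec:prep}

It follows from the definition that $\psi$ is homogeneous of degree $m+1$, and that
\begin{equation}\label{psibasic}
\psi(x)\sim|x|^{m+1},\qquad|\psi(x+v)-\psi(x)|\le c(|x|+|v|)^m|v|,\qquad|\nabla\psi|^2\le V\ \text{a.e.}
\end{equation}
The following finer properties are proved in Appendix~\ref{sec:agmon}.

\begin{prop}\label{prop:agmon}
There is a constant $\kappa$, locally bounded as a function of $V$, with these properties.

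\noindent{\rm(a)} For every $x$, there is a $\xi\in\RR^q$ with $|\xi|^2=V(x)$ and
\begin{equation}\label{upper}
\psi(x+v)\le\psi(x)+\xi\cdot v+\kappa(|x|+|v|)^{m-1}|v|^2,\qquad v\in\RR^q.
\end{equation}
{\rm(b)} If $V$ is singular, there is a point $x_0$, $|x_0|=1$, with two distinct such vectors $\xi_+,\xi_-$.

\noindent{\rm(c)} If $V$ is regular, then $\psi\in C^1$, $|\nabla\psi|^2=V$, and
\begin{equation}\label{taylor}
|\psi(x+v)-\psi(x)-\nabla\psi(x)\cdot v|\le\kappa(|x|+|v|)^{m-1}|v|^2,\qquad x,v\in\RR^q.
\end{equation}
\end{prop}

Let $g_t(z)=(4\pi t)^{-q/2}e^{-z^2/(4t)}$, and let $\mathsf b_s$, $0\le s\le1$, be a standard Brownian bridge in $\RR^q$. By the Feynman--Kac formula \cite{Si}, the kernel of $e^{-tL}$ is
\[
K_t(z,w)=g_t(z-w)\mathcal J_t(z,w),\qquad
\mathcal J_t(z,w)=\mathbb E\exp\Bigl(-t\int_0^1V\bigl((1-s)z+sw+\sqrt{2t}\,\mathsf b_s\bigr)ds\Bigr).
\]
Young's inequality gives
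\begin{equation}\label{reV}
\Re V(x+iy)\ge c|x|^{2m}-c_1|y|^{2m}.
\end{equation}
So, for real $w$, the kernel is entire in $z$, and
\begin{equation}\label{kernelbd}
|K_t(x+iy,w)|\le\exp\bigl(|y|^2/(4t)+ct|y|^{2m}\bigr)g_t(x-w).
\end{equation}
In particular, each $\phi_k$ is entire, with
\begin{equation}\label{repr}
\phi_k(z)=e^{t\omega_k}\int_{\RR^q}K_t(z,w)\phi_k(w)\,dw,\qquad z\in\CC^q,\ t>0.
\end{equation}

\begin{lemma}\label{lem:bern}
There is a constant $B_0\ge4$ such that, with $\mathbb K_n=\{|x|\le B_0a_n\}$, all $P\in\Pi_n$ and $1\le p,r\le\infty$ satisfy
\begin{gather}
\|P\|_{[n]}\le e^{c\Lambda_n}\|P\|_p,\qquad\|P\|_r\le n^c\|P\|_{L^p(\mathbb K_n)},\label{bern}\\
|P(x)|\le e^{-n|x|/2}\|P\|_2,\qquad x\in\RR^q\setminus\mathbb K_n.\label{range}
\end{gather}
Moreover, $\dim\Pi_n\le n^c$.
\end{lemma}

\begin{proof}
Let $t=1/M_n$, so that $tn^2=ta_n^{2m}=a_n^2/t=\Lambda_n$. By \eqref{reV}, $t\Re V(\zeta)\ge n|\Re\zeta|-c\Lambda_n$ on $\Sigma_n$. Let $z=x+iy\in\Sigma_n$, and let $\e$ be a unit vector with $\e\cdot x=|x|$. Then
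\[
|(1-s)x+sw+\sqrt{2t}\,\mathsf b_s|\ge|x|-|w-x|+\sqrt{2t}\,\e\cdot\mathsf b_s .
\]
Since $\int_0^1\e\cdot\mathsf b_s\,ds$ is a centered Gaussian of variance $1/12$, we get
\[
|K_t(z,w)|\le e^{c\Lambda_n-n|x|}e^{n|x-w|}g_t(x-w),\qquad\|K_t(z,\cdot)\|_2\le e^{c\Lambda_n-n|x|}.
\]
Now $P=e^{-tL}(e^{tL}P)$ and $\|e^{tL}P\|_2\le e^{t(n^2+\omega_0)}\|P\|_2$. This proves the first estimate in \eqref{bern} for $p=2$, and hence \eqref{range} for large $B_0$. The same factorization with $t=n^{-2}$, together with \eqref{kernelbd}, gives $\|P\|_\infty\le cn^{q/2}\|P\|_2$. With \eqref{range}, this yields $\|P\|_r\le n^c\|P\|_2$ for all $r$. If $B_0$ is large enough, \eqref{range} also gives $\|P\|_2^2\le2\|P\|_\infty\|P\|_{L^1(\mathbb K_n)}$. The rest of \eqref{bern} follows by H\"older's inequality. Finally,
\begin{equation}\label{christoffel}
\sum_{\lambda_k<n}\phi_k(x)^2=\max\{P(x)^2:P\in\Pi_n,\ \|P\|_2=1\},
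\end{equation}
and integration gives the bound on the dimension.
\end{proof}

The next lemma is a converse.

\begin{lemma}\label{lem:approx}
For every $B>0$, there is an $A\ge1$ such that every entire $F$ with $\|F\|_{[n]}\le e^{B\Lambda_n}$ satisfies
\begin{equation}\label{approx}
\|F-S_{An}F\|_p\le e^{-\Lambda_n},\qquad\|F\|_\infty\le n^c\bigl(\|F\|_p+e^{-\Lambda_n}\bigr),\qquad1\le p\le\infty.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathfrak m_s(F)=\sup\{|F(x+iy)|e^{sn|x|}:|y|\le sa_n\}$. We use Cauchy's estimate on discs of radius $\delta a_n$, and the bound $|V(x+iy)|\le c(|x|^{2m}+n^2)$ on $\Sigma_n$. For $1/2\le s-\delta<s\le1$, these give
\[
\mathfrak m_{s-\delta}(LF)\le ce^{\delta\Lambda_n}\bigl\{(\delta a_n)^{-2}+(\delta n)^{-2m}+n^2\bigr\}\mathfrak m_s(F).
\]
Let $j\ge\Lambda_n$ be an integer. Applying this $j$ times with $\delta=1/(2j)$, we get
\[
\|L^jF\|_2\le T^{2j}\|F\|_{[n]},\qquad T=cn(j/\Lambda_n)^m\le cj^{m+1}.
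\]
On $\RR^q$, $F$ is a Schwartz function, so $|\langle F,\phi_k\rangle|\le(T/\lambda_k)^{2j}\|F\|_{[n]}$. By Lemma~\ref{lem:bern}, $\sum_{k\ge1}\lambda_k^{-r}(\|\phi_k\|_1+\|\phi_k\|_\infty)<\infty$ for some $r$. If $j\ge r$ and $\lambda_k\ge e^2T$, then $(T/\lambda_k)^{2j}\le e^{-2j}T^r\lambda_k^{-r}$. So there is a constant $j_0$ such that, for $j\ge j_0$ and $N\ge e^2T$,
\[
\|F-S_NF\|_p\le cT^re^{-2j}\|F\|_{[n]}\le e^{-j}\|F\|_{[n]}.
\]
The choice $j=\lceil(B+1+j_0)\Lambda_n\rceil$ proves the first estimate. The second follows by applying \eqref{bern} to $S_{An}F$.
\end{proof}

For example, if $X\in\RR^q$ and $|X|\le2a_n$, then $G_X(z)=\exp(-M_n(z-X)^2)$ has $\|G_X\|_{[n]}\le e^{4\Lambda_n}$. Hence there is a constant $A_0$ such that
\begin{equation}\label{peak}
P_X=S_{A_0n}G_X\quad\text{satisfies}\quad\|G_X-P_X\|_p\le e^{-\Lambda_n},\qquad1\le p\le\infty.
\end{equation}
We will also use the three lines theorem in the form
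\begin{equation}\label{three}
|F(z)|\le\|F\|_\infty^{1-\vartheta}\bigl(\sup\nolimits_{\Sigma_n}|F|\bigr)^{\vartheta},\qquad\vartheta=|\Im z|/a_n\le1,
\end{equation}
for entire $F$ bounded on $\Sigma_n$.

\section{The ground state}\label{sec:ground}

We apply Harnack's inequality \cite[Theorem 8.20]{GT}, after rescaling, to $\Delta\phi_0=(V-\omega_0)\phi_0$. It shows that $\log\phi_0$ has bounded oscillation on the ball of radius $(1+|x|)^{-m}$ about any $x$. Fix $B\ge1$. A chain of such balls gives $\phi_0(x)\ge e^{-c\Lambda_n}$ for $|x|\le Ba_n$, and
\begin{equation}\label{harnack}
\phi_0(x+v)\le c\,\phi_0(x)\exp\bigl(c_1n\min(|v|,a_n)\bigr),\qquad|x|\le Ba_n,\ v\in\RR^q.
\end{equation}
For $|v|\ge a_n$, we have used here the lower bound and the boundedness of $\phi_0$.

\begin{prop}\label{prop:ground}
For all $x\in\RR^q$, $|\log\phi_0(x)+\psi(x)|\le c\log(2+|x|)$.
\end{prop}

\begin{proof}
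If $\rho$ is bounded and Lipschitz, testing the equation for $\phi_0$ against $e^{2\rho}\phi_0$ gives Agmon's inequality
\[
\int(V-\omega_0-|\nabla\rho|^2)e^{2\rho}\phi_0^2\le0.
\]
Take $\rho=\min\{T,\psi-D\log(D+\psi)\}$. By \eqref{psibasic}, $V-|\nabla\rho|^2\ge DV/(D+\psi)$. For large $D$, this exceeds $\omega_0+1$ outside a ball independent of $T$. Letting $T\to\infty$, we find that $e^\psi(D+\psi)^{-D}\phi_0\in L^2$. Both $\psi$ and $\log\phi_0$ have bounded oscillation on the Harnack balls, so $\phi_0(x)\le(2+|x|)^ce^{-\psi(x)}$.

For the lower bound, let $\chi(s)=e^{-s}(1+s)^{-D}$ and $\tau=D/(1+s)$. Then $\chi'=-(1+\tau)\chi$ and $\chi''\ge(1+\tau)^2\chi$. Choose $C$ with $\chi(\psi)\le C\phi_0$ on the unit ball. If this inequality fails somewhere, then $\chi(\psi)-C\phi_0$, which vanishes at infinity, has a positive maximum at some $x$ with $|x|>1$. With $\xi$ as in \eqref{upper}, put
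\[
\tilde\psi(x+v)=\psi(x)+\xi\cdot v+\kappa(2|x|)^{m-1}|v|^2 .
\]
Since $\chi$ decreases, $\chi(\tilde\psi)-C\phi_0$ also has a local maximum at $x$. At that point, $\tau V\ge cD|x|^{m-1}$. So, for large $D$,
\[
\Delta\chi(\tilde\psi)\ge(1+\tau)\bigl\{(1+\tau)V-c_1|x|^{m-1}\bigr\}\chi(\psi)\ge V\chi(\psi)>CV\phi_0>\Delta(C\phi_0),
\]
which is a contradiction.
\end{proof}

We turn to complex arguments. Using \eqref{repr} with $t=n^{-2}$, and then \eqref{kernelbd} and \eqref{harnack}, we obtain
\begin{equation}\label{normal}
|\phi_0(x+\zeta/n)|\le c\,e^{c_1|\zeta|^2}\phi_0(x),\qquad|x|\le Ba_n,\ \zeta\in\CC^q,\ |\zeta|\le\Lambda_n .
\end{equation}
The Schwarz lemma then shows that, for every potential and a small enough $c$,
\begin{equation}\label{zerofree}
|\phi_0(x+z)|\ge\phi_0(x)/2,\qquad|x|\le Ba_n,\ z\in\CC^q,\ |z|\le c/n.
\end{equation}
The next two propositions show that the order $1/n$ is sharp exactly in the singular case.

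\begin{prop}\label{prop:zeros}
Let $V$ be singular. For all large $n$, there are $x_n\in\RR^q$ and $z_n\in\CC^q$ with
\[
a_n/2\le|x_n|\le2a_n,\qquad|z_n-x_n|\le c/n,\qquad\phi_0(z_n)=0.
\]
\end{prop}

\begin{proof}
Let $x_0,\xi_\pm$ be as in Proposition~\ref{prop:agmon}(b). The vector $\xi=(\xi_++\xi_-)/2$ satisfies \eqref{upper} at $x_0$, but $|\xi|^2<V(x_0)$. For large $C$, the function $\psi(x_0+v)-\xi\cdot v-C|v|^2$ attains its maximum over $|v|\le1$ only at $0$. By Proposition~\ref{prop:ground}, $Q_n(x)=-\Lambda_n^{-1}\log\phi_0(a_nx)$ tends to $\psi$ locally uniformly. So, the maximum points $v_n$ of $Q_n(x_0+v)-\xi\cdot v-C|v|^2$ over $|v|\le1$ tend to $0$, and $\nabla Q_n(x_0+v_n)\to\xi$.

Put $x_n=a_n(x_0+v_n)$ and $u_n(\zeta)=\phi_0(x_n+\zeta/n)/\phi_0(x_n)$. If the proposition is false, then along a sequence $n\to\infty$, $u_n$ has no zeros in balls about $0$ whose radii tend to infinity. By \eqref{normal} and the theorems of Montel and Hurwitz, a subsequence converges to a zero-free entire function $u$, with
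\[
u(0)=1,\qquad\nabla u(0)=-\xi,\qquad\Delta u=V(x_0)u,\qquad|u(\zeta)|\le ce^{c_1|\zeta|^2}.
\]
The last bound forces $\log u$ to be a polynomial. By \eqref{harnack}, used in both directions, $|\log u|$ grows at most linearly on $\RR^q$. Hence $u(\zeta)=e^{-\xi\cdot\zeta}$, and so $|\xi|^2=V(x_0)$, a contradiction.
\end{proof}

\begin{prop}\label{prop:wave}
Let $V$ be regular. As $n\to\infty$, uniformly for real $|x|\le Ba_n$ and complex $|z|\le n^{-4/5}$,
\[
\phi_0(x+z)=\phi_0(x)e^{-\nabla\psi(x)\cdot z}(1+o(1)).
\]
\end{prop}

\begin{proof}
Write $\xi=\nabla\psi(x)$ and $u(z)=e^{\xi\cdot z}\phi_0(x+z)/\phi_0(x)$. Let $t=n^{-3/2}$ and $r=Dn^{-1/2}$, where $D$ is a large constant. Since $|\xi|^2=V(x)\le cn^2$, we have $tV(x)\le c\sqrt n$ and $2t|\xi|\le r/2$. Also, $|z|/\sqrt t\le n^{-1/20}$. Completing the square in \eqref{repr} gives
\begin{equation}\label{mean}
u(z)=e^{t\omega_0}\int_{\RR^q}g_t(v+2t\xi-z)\,I(z,v)\,u(v)\,dv,\qquad I(z,v)=e^{tV(x)}\mathcal J_t(x+z,x+v).
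\end{equation}
By \eqref{reV}, $I(z,v)$ is the expectation of a random variable of modulus at most $e^{c\sqrt n}$, with $c$ independent of $D$.

First let $|v|>r$. Then $|v+2t\xi-\Re z|\ge|v|/3$. By \eqref{harnack}, the integrand is at most
\[
ct^{-q/2}\exp\bigl(c\sqrt n+cn|v|-|v|^2/(36t)\bigr).
\]
Here $|v|/t\ge Dn$ and $|v|^2/t\ge D^2\sqrt n$. So, for large $D$, this region contributes $o(1)$.

Now let $|v|\le r$. The event $\sqrt{2t}\max_s|\mathsf b_s|>r$ has probability at most $c\exp(-c_1D^2\sqrt n)$, and so contributes $o(1)$ to $I$ if $D$ is large. Off this event, the argument of $V$ stays within $3r$ of $x$, so that $t|V-V(x)|\le cta_n^{2m-1}r=cD/a_n$. Therefore $I(z,v)=1+o(1)$.

Since $M_nr^2\le D^2$, Proposition~\ref{prop:ground} and \eqref{taylor} give $0<u(v)\le n^c$ for $|v|\le r$. Hence the part of this region with $|v+2t\xi|>\sqrt t\log n$ contributes at most $n^ce^{-c_1\log^2n}=o(1)$ to \eqref{mean}. On the remaining part, $g_t(v+2t\xi-z)=(1+o(1))g_t(v+2t\xi)$. As $u$ is positive on $\RR^q$, we conclude that $u(z)=(1+o(1))I_0+o(1)$, where $I_0>0$ does not depend on $z$. Setting $z=0$ shows that $I_0=1+o(1)$.
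\end{proof}

\section{Approximation with the ground state as a weight}\label{sec:weighted}

The bound $\phi_0\ge e^{-c\Lambda_n}$ on $\mathbb K_n$, together with \eqref{bern} for $R$ and for $\phi_0$, shows that
\begin{equation}\label{wbern}
\|R\|_{[n]}+\|R\phi_0\|_{[n]}\le e^{c\Lambda_n}\|R\phi_0\|_p,\qquad R\in\Pi_n.
\end{equation}
So, Lemma~\ref{lem:approx} gives
\begin{equation}\label{wapprox}
E_{An}(p,R\phi_0)\le e^{-\Lambda_n}\|R\phi_0\|_p,\qquad\|R\phi_0\|_\infty\le n^c\|R\phi_0\|_p,\qquad R\in\Pi_n.
\end{equation}
To go from $\Pi_n$ to $\phi_0\Pi_N$, we need an entire function that approximates $1/\phi_0$ with a small relative error. It will be built from the following kernel.

\begin{lemma}\label{lem:kernel}
Let $j\ge1$ and $J\ge0$ be integers, $0<\rho\le1$, $b\ge1$, and $\varpi(v)=\exp\min(b|v|,J)$. There are an entire function $\Theta$, real on $\RR^q$, and a number $T\le c(j/\rho+b\log(1+J))$ such that
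\begin{equation}\label{thetabd}
|\Theta(z)|\le cT^qe^{T|\Im z|},\qquad\int_{\RR^q}|\Theta|\varpi\le c.
\end{equation}
Further, let $f$ be measurable with $|f|\le\varpi$ on $\RR^q$, and let $f$ agree for $|v|<\rho$ with a function holomorphic and bounded by $1$ in the complex ball of radius $\rho$. Then
\begin{equation}\label{reproduce}
\Bigl|\int_{\RR^q}f\,\Theta-f(0)\Bigr|\le ce^{-j}.
\end{equation}
The constants depend only on $q$.
\end{lemma}

\begin{proof}
The function $s(v)=\prod_{l=1}^q\sin(\sqrt q\,v_l)/(\sqrt q\,v_l)$ is the Fourier transform of a probability measure on the ball of radius $q$, and $|s(v)|\le\min(1,1/|v|)$. So,
\[
h(v)=s(2ev/\rho)^j\prod_{l=1}^Js(ebv/l)
\]
is the Fourier transform of a probability measure on the ball of radius $T_0=qe(2j/\rho+b\sum_{l\le J}1/l)$. Each factor with $l\le b|v|$ has modulus at most $1/e$. Hence
\begin{equation}\label{hbd}
|h(v)|\varpi(v)\le e\min\bigl\{1,(\rho/(2e|v|))^j\bigr\}.
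\end{equation}
Fix a real even Schwartz function $\Phi$ whose Fourier transform $\int\Phi(v)e^{-i\eta\cdot v}dv$ is $1$ for $|\eta|\le2$ and $0$ for $|\eta|\ge3$. Put $\Theta(v)=T_0^q\Phi(T_0v)h(v)$. Its Fourier transform is bounded by $c$, is supported in the ball of radius $T=4T_0$, and equals $1$ near the origin. With \eqref{hbd}, this proves \eqref{thetabd}. It also shows that $\int P\,\Theta=P(0)$ for every algebraic polynomial $P$.

Let $f_j$ be the Taylor polynomial of $f$ of degree less than $j$. The term of degree $l$ in the Taylor series is at most $(|v|/\rho)^l$ in modulus. Treating $|v|\le\rho/2$ and $|v|>\rho/2$ separately, we get $|f-f_j|\le3(2|v|/\rho)^j\varpi$ on $\RR^q$. Now \eqref{reproduce} follows from \eqref{hbd}.
\end{proof}

\begin{prop}\label{prop:direct}
Let $n$ be large, and suppose that one of the following holds.
\begin{itemize}
\item[\rm(I)] $V$ is any potential, $j\in[1,n]$ is an integer, and $N=n(j+\log n)$.
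\item[\rm(II)] $V$ is regular, $j=\lfloor n^{1/5}\rfloor$, and $N=n$.
\end{itemize}
Let $F=P_1$ or $F=P_1P_2$, where $P_i\in\Pi_n$ and $\|P_i\|_2\le1$. Then there is an $R\in\Pi_{AN}$ with
\[
\|F-R\phi_0\|_p\le n^ce^{-j},\qquad1\le p\le\infty,
\]
where $A$ and $c$ depend only on $V$.
\end{prop}

\begin{proof}
It suffices to find an entire function $U$, real on $\RR^q$, with
\begin{equation}\label{recip}
\sup_{\Sigma_N}|U|\le e^{c\Lambda_N},\qquad\|U\phi_0\|_\infty\le n^c,\qquad\max_{\mathbb K_n}|U\phi_0-1|\le n^ce^{-j}.
\end{equation}
Indeed, since $j\le\Lambda_n$, Lemma~\ref{lem:bern} then gives $\|F-FU\phi_0\|_p\le n^ce^{-j}$. Since $\Pi_n\subseteq\Pi_N$, it also gives $\|FU\|_{[N]}\le e^{c\Lambda_N}$. By Lemma~\ref{lem:approx}, we may take $R=S_{AN}(FU)$. In what follows, $B=B_0+1$ and $\Omega=\{w\in\RR^q:|w|\le Ba_n\}$.

\emph{Case} (I). We use Lemma~\ref{lem:kernel} with $\rho=c/n$ as in \eqref{zerofree}, and with $b=c_1n$, $J=\lceil c_1\Lambda_n\rceil$, where $c_1\ge1$ is as in \eqref{harnack}. Then $T\le cN$. Put
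\[
U(z)=\int_\Omega\frac{\Theta(z-w)}{\phi_0(w)}\,dw.
\]
The first bound in \eqref{recip} follows from \eqref{thetabd} and the lower bound on $\phi_0$. For real $x$,
\[
U(x)\phi_0(x)=\int f_x\,\Theta,\qquad f_x(v)=\mathbf 1_\Omega(x-v)\frac{\phi_0(x)}{\phi_0(x-v)}.
\]
By \eqref{harnack} at the point $x-v$, we have $|f_x|\le c\varpi$ for all $x$. This gives the second bound. If $x\in\mathbb K_n$, then $f_x(0)=1$, and by \eqref{zerofree}, $f_x$ extends holomorphically to $|v|<\rho$ with modulus at most $2$. The third bound follows from \eqref{reproduce}.

\emph{Case} (II). Here we cancel the growth of $1/\phi_0$ by a tilted Gaussian, which saves the logarithm. Let $\xi=\psi*\nabla g_{1/n}$. This function is entire, and
\[
\xi(x+z)-\nabla\psi(x)=\int\{\psi(x+v)-\psi(x)-\nabla\psi(x)\cdot v\}\nabla g_{1/n}(z-v)\,dv.
\]
So, \eqref{taylor} gives
\begin{equation}\label{xibd}
|\xi(x+z)-\nabla\psi(x)|\le cM_nn^{-1/2}\le c\sqrt{M_n},\qquad x\in\Omega,\ z\in\CC^q,\ |z|\le n^{-1/2}.
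\end{equation}
For $w\in\Omega$ and all real $v$, we have $\psi(w+v)\ge\psi(w)+\nabla\psi(w)\cdot v-cM_n|v|^2$. This follows from \eqref{taylor} if $|v|\le a_n$, and from $\psi\ge0$ otherwise. With Proposition~\ref{prop:ground} and \eqref{xibd}, we deduce that for a large constant $D$,
\begin{equation}\label{tilt}
\frac{\phi_0(w+v)}{\phi_0(w)}\exp\bigl(\xi(w)\cdot v-DM_n|v|^2\bigr)\le n^c,\qquad w\in\Omega,\ v\in\RR^q.
\end{equation}
We use Lemma~\ref{lem:kernel} with $\rho=n^{-4/5}$ and $J=0$, so that $T\le cn$ and $\varpi\equiv1$. Put
\[
U(z)=\int_\Omega\frac{\Theta(z-w)}{\phi_0(w)}\exp\bigl(\xi(w)\cdot(z-w)-DM_n(z-w)^2\bigr)dw.
\]
Since $\xi(w)$ is real and $|\xi(w)|\le cn$, the exponential is at most $e^{c\Lambda_n}$ in modulus on $\Sigma_n$. This gives the first bound in \eqref{recip}. For real $x$, $U(x)\phi_0(x)=\int f_x\,\Theta$, where now
\[
f_x(v)=\mathbf 1_\Omega(x-v)\frac{\phi_0(x)}{\phi_0(x-v)}\exp\bigl(\xi(x-v)\cdot v-DM_nv^2\bigr).
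\]
By \eqref{tilt}, $|f_x|\le n^c$ on $\RR^q$, which gives the second bound. If $x\in\mathbb K_n$, then $f_x(0)=1$. By Proposition~\ref{prop:wave} and \eqref{xibd}, $f_x$ extends holomorphically to $|v|<\rho$ and equals $1+o(1)$ there. The third bound follows by applying \eqref{reproduce} to $n^{-c}f_x$.
\end{proof}

In the singular case, there is a region where every weighted diffusion polynomial is negligible.

\begin{prop}\label{prop:blind}
Let $V$ be singular, and let $x_0$ be as in Proposition~\ref{prop:agmon}(b). There is a constant $c_*>0$ such that, for large $n$, $n\le N\le c_*n\log n$, and $R\in\Pi_N$,
\[
|R(x)\phi_0(x)|\le e^{-N}\|R\phi_0\|_\infty,\qquad|x-a_nx_0|\le1.
\]
\end{prop}

\begin{proof}
Assume $\|R\phi_0\|_\infty=1$. Write $X=a_nx_0$, $\epsilon=n/N$, and $\xi_\pm=\xi\pm b\e$ with $b>0$, $|\e|=1$. We rescale \eqref{upper} and use the better of $\xi_\pm$ to get
\[
\psi(X+a_Nt\e)\le\psi(X)+\Lambda_N\bigl\{\epsilon(\xi\cdot\e)t-b\epsilon|t|+Ct^2\bigr\},\qquad-1\le t\le1,
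\]
where $C$ depends only on $V$. Fix $x$ with $|x-X|\le1$, and consider the subharmonic function
\[
u(\zeta)=\Lambda_N^{-1}\log|R(x+a_N\zeta\e)\phi_0(x)|-\Re\{\epsilon(\xi\cdot\e)\zeta+C\zeta^2\}.
\]
By \eqref{wbern}, $u\le c$ on the unit disc. On $\RR^q$, we have $|R|\le1/\phi_0$. Replacing $X$ by $x$ changes the values of $\psi$ above by at most $cN$. Hence Proposition~\ref{prop:ground} gives
\[
u(t)\le c/a_N-b\epsilon|t|,\qquad-1\le t\le1.
\]
In the upper half disc, the function
\[
H(re^{i\theta})=\tfrac2\pi\bigl\{r\sin\theta\log r+r(\theta-\pi/2)\cos\theta\bigr\}
\]
is harmonic. It equals $-|t|$ on the diameter, is at least $-1$ on the arc, and satisfies $H\le\frac2\pi r\sin\theta\log r$. The harmonic measure of the arc is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$, which is at most $c|\zeta|$ for $|\zeta|\le1/2$. The maximum principle for $u-b\epsilon H$, and the same argument in the lower half disc, yield
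\[
u(re^{i\theta})\le c/a_N-\tfrac2\pi b\epsilon\,r|\sin\theta|\log(1/r)+c_1r,\qquad r\le1/2.
\]
Averaging over $\theta$, we get
\[
u(0)\le c/a_N-r\bigl\{4\pi^{-2}b\epsilon\log(1/r)-c_1\bigr\}.
\]
Take $r=a_N^{-1/2}$. Then $\epsilon\log(1/r)\ge1/(2mc_*)$, so the expression in braces is at least $1$ if $c_*$ is small. Thus $\log|R(x)\phi_0(x)|=\Lambda_Nu(0)\le cN-N\sqrt{a_N}\le-N$ for large $n$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:main}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:rates}]
(a) This is case (II) of Proposition~\ref{prop:direct}.

(b) With $A$ as in Proposition~\ref{prop:direct}, let $j=\lfloor N/(An)-\log n\rfloor$. If $j\ge1$, the upper bound follows from case (I). Otherwise $e^{-N/(An)}\ge1/(en)$, and $R=0$ suffices by Lemma~\ref{lem:bern}.

For the lower bound, it is enough to treat $\E(A_0n,N)$ with $A_0n\le N\le(A_0n)^2$. Let $x_n,z_n$ be as in Proposition~\ref{prop:zeros}, and use \eqref{peak} with $X=x_n$. We have $\|P_X\|_2\le c$, and so $|P_X-G_X|\le e^{c\Lambda_n}$ on $\Sigma_n$. Since $|\Im z_n|/a_n\le c/\Lambda_n$, \eqref{three} gives $|P_X(z_n)-G_X(z_n)|\le ce^{-\Lambda_n}$. As $G_X(z_n)\to1$, we get $|P_X(z_n)|\ge1/2$. By the Schwarz inequality and the bound on the dimension, there is a $k$ with
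\[
\lambda_k<A_0n,\qquad|\phi_k(z_n)|\ge n^{-c}.
\]
Let $R\in\Pi_N$ and $F=\phi_k^2-R\phi_0$. We may assume that $\|F\|_p\le1$. Then $\|R\phi_0\|_p\le n^c$, and \eqref{bern} and \eqref{wbern} give $\|F\|_{[N]}\le e^{c\Lambda_N}$. Whatever $R$ may be, $F(z_n)=\phi_k(z_n)^2$. We apply \eqref{three} on $\Sigma_N$, where $\vartheta\le c/(na_N)\le1/2$, to get
\[
n^{-c}\le\|F\|_\infty^{1-\vartheta}e^{cN/n},\qquad\text{and hence}\qquad\|F\|_\infty\ge n^{-c}e^{-c_1N/n}.
\]
By \eqref{approx}, $\|F\|_\infty\le N^c(\|F\|_p+e^{-N})$. So, a bound of the same form holds for $\|F\|_p$ when $n$ is large. The last assertion of (b) follows from \eqref{twosided}, since $\E(n,N)$ is non-increasing in $N$.

(c) Let $\|f\|_{W_{\gamma,p}}\le1$, and let $P\in\Pi_n$ be a best approximation to $f$. Then $\|f-P\|_p\le n^{-\gamma}$ and $\|P\|_p\le2$, so that $\|P\|_2\le n^c$. Case (I), with $j$ of the order of a large multiple of $\log n$, gives $E_{cn\log n}(\phi_0;p,f)\le2n^{-\gamma}$. This is the upper bound in \eqref{jackson}.

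For the lower bound, define $n$ by $N=c_*n\log n$, so that $n\sim N/\log N$. Let $X=a_nx_0$, and let $\mathbb B$ be the unit ball about $X$. Since $1\le M_n\le n$, we have $\|G_X\|_{L^p(\mathbb B)}\ge c\|G_X\|_p\ge n^{-c_1}$. So, by \eqref{peak}, $\|P_X\|_{L^p(\mathbb B)}\ge c\|P_X\|_p>0$. Let $R\phi_0$, $R\in\Pi_N$, be a best approximation to $P_X$. Then $\|R\phi_0\|_p\le2\|P_X\|_p$. Proposition~\ref{prop:blind} and \eqref{wapprox} give
\[
\|R\phi_0\|_{L^p(\mathbb B)}\le N^ce^{-N}\|P_X\|_p .
\]
Hence $E_N(\phi_0;p,P_X)\ge c\|P_X\|_p$. On the other hand, $P_X\in\Pi_{A_0n}$, so that $\|P_X\|_{W_{\gamma,p}}\le cn^\gamma\|P_X\|_p$. This proves \eqref{jackson}.

(d) The case $m=1$ is Example~\ref{ex:hermite}. Conversely, suppose that every $\phi_k^2$ is in $\phi_0\Pi_\infty$. If $\phi_0(z)=0$ for some $z\in\CC^q$, then all the $\phi_k$ vanish at $z$. By \eqref{repr}, $K_t(z,\cdot)\equiv0$ for every $t$. This is impossible, since $\mathcal J_t(z,0)\to1$ as $t\to0$. So, $\phi_0=e^{-Q}$ with $Q$ entire and real on $\RR^q$. Using \eqref{bern} with $a_n=2+|z|$, we get $-\Re Q(z)\le c(2+|z|)^{m+1}$. Hence $Q$ is a polynomial of degree at most $m+1$. By Proposition~\ref{prop:ground}, its leading part is $\psi$, and $Q-\psi$ is constant. The equation for $\phi_0$ becomes $|\nabla\psi|^2-\Delta\psi=V-\omega_0$, that is, $\Delta\psi=\omega_0>0$. Since $\Delta\psi$ is homogeneous of degree $m-1$, we have $m=1$.
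\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The Gaussian upper bound follows from \eqref{kernelbd}. The decay of the $\phi_k$ and the property of $\mathbb K_n$ follow from \eqref{range} and \eqref{christoffel}. Lemma~\ref{lem:approx}, applied with $n=2$ to large multiples of a Gaussian, shows that every Gaussian is in the uniform closure of $\Pi_\infty$. Hence $\Pi_\infty$ is dense in $C_0$, and we have a data space.

Parts (a) and (b) of Theorem~\ref{th:rates} give (a)$\Leftrightarrow$(b). Proposition~\ref{prop:wave} with $n=(2+|\Re z|)^m$ gives (b)$\Rightarrow$(e), and Proposition~\ref{prop:zeros} gives the converse.

For every potential, \eqref{wapprox} applied to a best approximation shows that
\[
E_{An}(p,f)\le E_n(\phi_0;p,f)+2e^{-\Lambda_n}\|f\|_p .
\]
For regular $V$ and large $n$, case (II) of Proposition~\ref{prop:direct} and \eqref{bern} show likewise that
\[
E_{An}(\phi_0;p,f)\le E_n(p,f)+n^c\exp(-n^{1/5})\|f\|_p .
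\]
Thus (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is trivial. If (d) holds, the continuous seminorms $N^\gamma E_N(\phi_0;p,\cdot)$ are pointwise bounded on the Banach space $W_{\gamma,p}$, and hence uniformly bounded. By \eqref{jackson}, $V$ is not singular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:which}]
We first note that if $V$ is singular, Proposition~\ref{prop:agmon}(b) gives
\begin{equation}\label{corner}
\psi(x_0+v)+\psi(x_0-v)-2\psi(x_0)\le-|(\xi_+-\xi_-)\cdot v|+O(|v|^2),\qquad v\to0.
\end{equation}

(a) We have $\frac14|\Gamma'|^2+V(\Gamma)\ge\sqrt{V(\Gamma)}\,|\Gamma'|$. If $\Gamma$ is traversed with speed $2\sqrt{V+\epsilon}$, the left side is at most $\sqrt{V(\Gamma)+\epsilon}\,|\Gamma'|$. Hence
\[
\psi(x)=\inf\int_{-\infty}^0\bigl\{\tfrac14|\Gamma'|^2+V(\Gamma)\bigr\}dt,
\]
over Lipschitz curves that vanish near $-\infty$ and have $\Gamma(0)=x$. If $V$ is convex, this functional is convex. So $\psi$ is convex, which excludes \eqref{corner}.

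(b) If $w$ is constant, part (a) applies. Otherwise, the critical points of $w$ divide the circle into finitely many arcs. Consider one of them, $[\theta_0,\theta_1]$, oriented so that $w'\ge0$. By Peano's theorem, there is a solution on this arc of
\[
u'=\sqrt{(w^2-\mu^2u^2)_+},\qquad u(\theta_0)=w(\theta_0)/\mu.
\]
For $u>0$, the right side is non-increasing in $u$, so the comparison principle holds. The function $\overline u=w/\mu$ is a supersolution. With $Z=(\mu^2w^2+4w'^2)^{1/2}$, the function $\underline u=w^2/Z$ is a subsolution, because
\[
\underline u'=\frac{2ww'}{Z}-\frac{w^2w'(\mu^2w+4w'')}{Z^3}\le\frac{2ww'}{Z}=\sqrt{w^2-\mu^2\underline u^2}.
\]
Since $\underline u=\overline u$ at both end points, we get $\underline u\le u\le\overline u$, with $u=w/\mu$ and $u'=0$ at both ends. The pieces therefore join to a positive $C^1$ function on the circle with $\mu^2u^2+u'^2=w^2$.

Thus $\Psi=r^\mu u(\theta)$ is $C^1$, and $|\nabla\Psi|^2=V$. Integration along curves gives $\Psi\le\psi$. An integral curve of $-\nabla\Psi/V$ starting at $x\ne0$ has unit speed for $d$, and $\Psi$ decreases along it at unit rate. It therefore tends to the origin and has length $\Psi(x)$. Hence $\psi=\Psi$, and $V$ is regular.

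(c) After a rotation, we may assume $\beta\ge0$. With $w^2=1-\beta\cos\ell\theta$, a computation gives
\[
w^3(4w''+\mu^2w)=\ell^2(1-\beta^2)-(\ell^2-\mu^2)w^4 .
\]
This is non-negative everywhere if and only if it is so where $w^2=1+\beta$, and that is the condition \eqref{threshold}. So, sufficiency follows from (b).

Conversely, let $V$ be regular, and write $\psi=r^\mu u(\theta)$. Then $u\in C^1$ and $\mu^2u^2+u'^2=w^2$. By symmetry, $u'(\theta_0)=0$ at $\theta_0=\pi/\ell$. So, $\mu u(\theta_0)=\sqrt{1+\beta}=\max w$. Put $y(s)=u(\theta_0)-u(\theta_0+s)$. Then $y\ge0$, and
\[
y'(s)^2\le2\mu\sqrt{1+\beta}\;y(s)-\tfrac12\beta\ell^2s^2+O(s^4).
\]
By \eqref{taylor}, $\alpha=\limsup_{s\downarrow0}2y(s)/s^2$ is finite. Since $0\le\alpha\le\limsup_{s\downarrow0}|y'(s)|/s$, we obtain
\[
\alpha^2\le\mu\sqrt{1+\beta}\,\alpha-\tfrac12\beta\ell^2 .
\]
The discriminant must be non-negative. Thus $\mu^2(1+\beta)\ge2\beta\ell^2$, which is \eqref{threshold}.

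(d) If $m\ge2$, $\ell=2m$, and $\beta$ is close to $1$, then \eqref{threshold} fails. This gives a singular potential $V_1$ on the plane. For $q>2$, take $V=V_1(x_1,x_2)+\sum_{i>2}x_i^{2m}$. Projection onto the plane does not increase the length of a curve. So, $\psi$ restricts there to the distance for $V_1$, and $V$ is singular.

Finally, let regular potentials converge to a potential $V$. Their ratios to $V$ tend to $1$ uniformly, so their distance functions converge to $\psi$. Since $\kappa$ is locally bounded, \eqref{taylor} gives in the limit $\psi(x+v)+\psi(x-v)-2\psi(x)\ge-c|v|^2$ for $|x|=1$, $|v|\le1$. This excludes \eqref{corner}. Hence the singular potentials form an open set.
\end{proof}

\appendix
\section{Regularity of the Agmon distance}\label{sec:agmon}

Proposition~\ref{prop:agmon} is a homogeneous form of two known facts: distance functions are semiconcave \cite{CaS}, and $C^1$ solutions of the eikonal equation are $C^{1,1}$ \cite{Fa}. We include the short argument.

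\begin{proof}[Proof of Proposition~\ref{prop:agmon}]
The metric $V|dx|^2$ is smooth away from the origin, and a squared Riemannian distance is smooth near the diagonal. So, we may choose a positive $\delta<\min_{|x|=1}\psi(x)$ with the following property. If $|x|=1$ and $d(x,y)=\delta$, then $d(y,\cdot)$ is smooth on a Euclidean ball of fixed radius about $x$. There, its gradient has length $\sqrt V$, and its second derivatives are uniformly bounded. These choices can be made locally uniformly in $V$.

(a) Let $|x|=1$. Every curve from $0$ to $x$ meets the compact set $\{y:d(x,y)=\delta\}$. Hence $\psi(x)=\psi(y)+\delta$ for some $y$ in this set. Then $\psi\le\psi(y)+d(y,\cdot)$, with equality at $x$. Taylor's formula gives \eqref{upper} for small $v$. For the other $v$, it follows from \eqref{psibasic} after enlarging $\kappa$. Homogeneity extends \eqref{upper} to all $x\neq0$, and at the origin we take $\xi=0$.

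(b) Suppose that the vector $\xi=\xi(x)$ is unique for each $|x|=1$, and hence for each $x$. The map $\xi(\cdot)$ is locally bounded and has a closed graph, so it is continuous. Using \eqref{upper} at $x$ and at $x+v$, we get
\[
\xi(x+v)\cdot v-O(|v|^2)\le\psi(x+v)-\psi(x)\le\xi(x)\cdot v+O(|v|^2).
\]
Thus $\psi\in C^1$, and $V$ is regular.

(c) If $V$ is regular, \eqref{upper} forces $\xi=\nabla\psi(x)$. Hence $|\nabla\psi|^2=V$, and the proof of (b) shows that $\psi\in C^1$. Let $|x|=1$. By Peano's theorem, there is a curve with $\Gamma(0)=x$ and $\Gamma'=\nabla\psi(\Gamma)/V(\Gamma)$ on $[0,\delta]$. It has unit speed for $d$, and $\psi$ increases along it at unit rate. So, $y=\Gamma(\delta)$ satisfies $d(x,y)=\delta=\psi(y)-\psi(x)$. Hence $\psi\ge\psi(y)-d(y,\cdot)$, with equality at $x$. The lower half of \eqref{taylor} now follows as in (a).
\end{proof}

\begin{thebibliography}{99}
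\bibitem{Ag} S. Agmon, \emph{Lectures on exponential decay of solutions of second-order elliptic equations}, Princeton University Press, 1982.
\bibitem{CaS} P. Cannarsa and C. Sinestrari, \emph{Semiconcave functions, Hamilton--Jacobi equations, and optimal control}, Birkh\"auser, 2004.
\bibitem{CS} R. Carmona and B. Simon, Pointwise bounds on eigenfunctions and wave packets in $N$-body quantum systems V, \emph{Comm. Math. Phys.} 80 (1981), 59--98.
\bibitem{CP} P. Charron and F. Pagano, On the concentration of the Fourier coefficients for products of Laplace--Beltrami eigenfunctions on real-analytic manifolds, arXiv:2403.18663.
\bibitem{Fa} A. Fathi, Regularity of $C^1$ solutions of the Hamilton--Jacobi equation, \emph{Ann. Fac. Sci. Toulouse Math.} 12 (2003), 479--516.
\bibitem{GP} D. Geller and I. Z. Pesenson, Band-limited localized Parseval frames and Besov spaces on compact homogeneous manifolds, \emph{J. Geom. Anal.} 21 (2011), 334--371.
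\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic partial differential equations of second order}, 2nd ed., Springer, 1983.
\bibitem{GS} J. Greilhuber and R. Speciel, Inferring geometric structure from eigenfunction triple products, arXiv:2611.03619.
\bibitem{In} A. E. Ingham, A note on Fourier transforms, \emph{J. London Math. Soc.} 9 (1934), 29--32.
\bibitem{LSS} J. Lu, C. D. Sogge, and S. Steinerberger, Approximating pointwise products of Laplacian eigenfunctions, arXiv:1811.10447.
\bibitem{Ma} J. Martin, Spectral inequalities for anisotropic Shubin operators, arXiv:2205.11868.
\bibitem{Mh20} H. N. Mhaskar, Kernel-based analysis of massive data, \emph{Front. Appl. Math. Stat.} 6 (2020), article 30. Numbering follows the arXiv version.
\bibitem{Si} B. Simon, \emph{Functional integration and quantum physics}, Academic Press, 1979.
\bibitem{To} V. Totik, \emph{Weighted approximation with varying weight}, Lecture Notes in Mathematics 1569, Springer, 1994.
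\bibitem{Wy} E. L. Wyman, Triangles and triple products of Laplace eigenfunctions, arXiv:2103.03336.
\bibitem{YL} C. N. Yang and T. D. Lee, Statistical theory of equations of state and phase transitions I, \emph{Phys. Rev.} 87 (1952), 404--409.
\end{thebibliography}
\end{document}
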